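# Three Levels and No Reweighting: The Complexity and the Accuracy of Confidence-Rated Votes in Decision Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule of a decision committee is easy to read because it votes $-1$, $0$ or $+1$ on each of the $c$ classes. It stays readable if this vote is multiplied by a single confidence. We ask how hard it is to choose the vote and its confidence together so as to minimize the ranking loss criterion, and how much is lost in comparison with real-valued votes. When the examples are not reweighted, the problem is polynomial for votes with two or three levels, and $NP$-Complete for every larger number of levels. After one boosting update, however small, it is $NP$-Complete already for two levels. This proves a conjecture of Schapire and Singer that had been reported false. We then show that, without reweighting, the best ternary vote achieves a fraction $\Theta(1/\log c)$ of the best real-valued decrease of the criterion in the worst case. For arbitrary weights the fraction is $\Theta(1/c)$.

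## 1. Introduction

A decision committee is an unordered set of rules, each made of a monomial and a vector with one component per class. An observation is classified by summing the vectors of the rules it satisfies. To keep the rules interpretable, the algorithm WIDC (Nock, 2002) restricts the components to $\{-1,0,+1\}$, and chooses them using the ranking loss criterion $Z$ of Schapire & Singer (1999). It departs from boosting in two ways: the examples are never reweighted, and the confidence $\alpha$ multiplying a vote is fixed in advance.

Fixing the confidence can discard everything a rule knows. With two classes, a rule whose odds lie strictly between $1$ and $\sqrt e$ receives a neutral vote (Nock, 2002, Lemma 2). One tuned number per rule repairs this, and the rule still reads as "for", "neutral" or "against". What does such a vote cost, in computation and in accuracy?

For ternary votes the question does not seem to have been studied. For binary votes it was believed to be closed. Schapire and Singer conjectured that finding the best $\pm1$ vote with its best confidence is $NP$-Hard (see Nock, 2002, Section 5.2), and Theorem 4 of Nock (2002) states that it is polynomial. The proof of that theorem shows that, for each fixed $\alpha$, $Z$ is a submodular function of the set $A$ of classes receiving $+1$. It then substitutes the optimal $\alpha$, which depends on $A$.

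This last step is not valid. The resulting function $f$ takes its maximum at the empty set and at the full set. Submodularity would give $f(A)+f(\overline A)\ge 2\max f$, so it holds only when $f$ is constant. The binary case must therefore be settled as well.

## 2. Our Contribution

Table 1 summarizes our results for votes with $q$ equally spaced levels. The two design choices of WIDC, three levels and no reweighting, lie exactly on the boundary of tractability. In particular, the conjecture of Schapire and Singer is true for the weights of boosting, while Nock's statement is true for the weights of WIDC, by a different proof.

| Weights | $q=2,3$ | fixed $q\ge4$ | Worst-case share of the real-valued gain |
|---|---|---|---|
| Not reweighted | polynomial | $NP$-Complete | $\Theta(1/\log c)$ |
| Arbitrary | $NP$-Complete | $NP$-Complete | $\Theta(1/c)$ |

Table 1: Choosing a vote together with its confidence.

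For a fixed confidence, the best vote is given by a minimum cut (Hochbaum, 2001; Ishikawa, 2003). Tuning the confidence makes the cut parametric. Parametric cuts can have exponentially many breakpoints (Carstensen, 1983), and the usual remedy is a monotonicity assumption (Gallo, Grigoriadis, & Tarjan, 1989) which we do not have. Our algorithm relies instead on a triangle inequality satisfied by the weights. We combine it with the lattice argument of Topkis (1978) and an envelope computation in the manner of Eisner & Severance (1976).

The closest hardness result is that of Matsui (1996), on minimizing a product of two linear functions over a general polytope. We borrow his geometrically growing coefficients, together with the doubling of variables used in roof duality (Hammer, Hansen, & Simeone, 1984). Our reductions have no side constraints at their disposal, so label sets alone must enforce the whole structure.

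On the accuracy side, votes of the form "confidence times sign vector" have been studied for the Hamming loss (Kégl, 2013). There, Zou & Xu (2026) show that factorizing the weak classifier costs only a constant in the boosting rate. We study the ranking loss, which couples the classes, and compare votes on each individual instance.

All our results concern the training criterion of one rule, and we report no experiments. Proofs are collected in Appendix A.

## 3. Confidence-Rated Votes

Fix a rule and the examples satisfying its monomial. Each example $o$ has a nonempty label set $Y_o\subsetneq\{1,\dots,c\}$. A pair $(j,k)$ is *crucial* for $o$ if $j\in Y_o$ and $k\notin Y_o$. In WIDC, and in the first round of boosting, all crucial pairs of $o$ receive the same rational weight $\omega_o>0$. The total weight of a pair is then

$$w(j,k)=\sum_o\omega_o[\![j\in Y_o\wedge k\notin Y_o]\!].$$

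We call such weights *plain*. Since a label set either contains a class $l$ or does not, plain weights satisfy

$$w(j,k)\le w(j,l)+w(l,k). \tag{1}$$

A boosting update with hypothesis $h$ multiplies the contribution of $o$ to $w(j,k)$ by $e^{h(o,k)-h(o,j)}$. We call the weights *$\varepsilon$-updated* if they are given as plain weights followed by one such update, with $|h|\le\varepsilon$ and $e^h$ rational. *Arbitrary* weights are any nonnegative rationals with $w(j,j)=0$. Normalization plays no role, and we write $W=\sum_{j,k}w(j,k)>0$.

The criterion and the *gain* of a real vote $u\in\mathbb R^c$ are

$$Z(u)=\sum_{j,k}w(j,k)e^{u_k-u_j},\qquad \Gamma(u)=W-Z(u).$$

Both are invariant under adding a constant to $u$. A vote with $q$ equally spaced levels and a confidence can thus be written $u=\alpha v$, with $v\in\{0,\dots,q-1\}^c$ and $\alpha\ge0$. With $\theta=e^\alpha$, its criterion is

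$$Z(\theta,v)=\sum_gW_g(v)\,\theta^g,\qquad W_g(v)=\sum_{j,k}w(j,k)[\![v_k-v_j=g]\!].$$

Let $Z_q^*$ be the infimum of $Z(\theta,v)$ over $v$ and $\theta\ge1$. Put $\Gamma_q=W-Z_q^*$ and $\Gamma_\infty=\sup_u\Gamma(u)$, so that $\Gamma_2\le\Gamma_3\le\dots\le\Gamma_\infty$. A vote $v$ is *optimal* if $\inf_\theta Z(\theta,v)=Z_q^*$. The case $q=2$ is the problem of Schapire and Singer, and $q=3$ is that of decision committees.

Throughout, $q$ is fixed and numbers are written in binary. Tuning $\theta$ for a given $v$, and comparing tuned votes, involve only algebraic numbers of bounded degree and take polynomial time. In particular, deciding whether $Z_q^*<z$ for a rational $z$ is in $NP$.

## 4. Choosing a Vote with its Confidence is Hard

### 4.1 Four Levels or More

**Theorem 1** *For every $q\ge4$, deciding whether $Z_q^*<z$ is $NP$-Complete, even for plain weights.*

**Proof:** Given in Appendix A. □

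### 4.2 One Boosting Update

**Theorem 2** *For every $q\ge2$ and every $\varepsilon>0$, deciding whether $Z_q^*<z$ is $NP$-Complete, even for $\varepsilon$-updated weights.*

**Proof:** Given in Appendix A. □

The case $q=2$ proves the conjecture of Schapire and Singer. The update $h$ is part of the instance, and we do not claim that a particular weak learner would select it. Both reductions use weights of very different magnitudes, and Section 5.2 shows that the hardness concerns exact optimization only.

## 5. Computing the Votes

We use the following result (Ishikawa, 2003). If $\psi$ is a rational convex function on $\{-(q-1),\dots,q-1\}$ and $w\ge0$, then one minimum cut in a graph with $O(cq)$ vertices minimizes $\sum w(j,k)\psi(v_k-v_j)$ over $v\in\{0,\dots,q-1\}^c$.

Scale the weights to integers, and put

$$\theta_{\min}=1+\frac1{2(q-1)^2W},\qquad\theta_{\max}=qW.$$

**Lemma 1** *There is $\theta^*\in[\theta_{\min},\theta_{\max}]$ such that every minimizer of $Z(\theta^*,\cdot)$ is an optimal vote.*

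**Proof:** Given in Appendix A. □

### 5.1 An Exact Algorithm for Two or Three Levels

Let $q\le3$. For $y\in\mathbb R^3$, define

$$F_y(v)=(1+y_1)W_2(v)+y_1W_1(v)-y_2W_{-1}(v)-(y_2+y_3)W_{-2}(v).$$

This linearizes the dependence on the confidence: for $\theta>1$,

$$Z(\theta,v)=W+\theta(\theta-1)F_y(v)\quad\text{at }y=(\theta^{-1},\theta^{-2},\theta^{-3}). \tag{2}$$

For $0<s<1$, let $\kappa=s(1-s)/(20c^2)$ and

$$P(s)=\{y:\ 1\ge y_1\ge y_2\ge y_3,\ \ |y_i-s^i|\le\kappa\text{ for }i=1,2,3\}.$$

On this polytope the coefficient of $W_g$ in $F_y$ is convex in $g$, so one cut minimizes $F_y$. The key fact is that, on $P(s)$, the criterion of a minimizer is determined by how many classes it puts at each level.

**Lemma 2** *Assume (1). Let $v$ minimize $F_y$ and $v'$ minimize $F_{y'}$, with $y,y'\in P(s)$. If $v$ and $v'$ put the same number of classes at each level, then $W_g(v)=W_g(v')$ for all $g$.*

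**Proof:** Given in Appendix A. □

The algorithm runs through the values $\theta_i=1+(\theta_{\min}-1)(1+1/(60c^2))^i$, $i\ge0$, not exceeding $\theta_{\max}$. For each one, it starts a list with a minimizer of $Z(\theta_i,\cdot)$ and repeats two steps.

1. For each listed vote, compute its *cell*: the set of $y\in P(1/\theta_i)$ at which it has the least $F_y$ in the list.
2. Minimize $F_y$ over all votes at each vertex $y$ of each cell. If some minimizer is strictly better there than the whole list, add one such minimizer and return to step 1. Otherwise stop.

Finally, it tunes the confidence of every listed vote and returns the best.

**Theorem 3** *For $q\in\{2,3\}$ and weights satisfying (1), in particular for plain weights, this algorithm finds an optimal vote in polynomial time.*

**Proof:** Given in Appendix A. □

### 5.2 Approximation in the Remaining Cases

A geometric grid handles the hard cases approximately, as it does for other objectives of low rank (Mittal & Schulz, 2013).

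**Theorem 4** *For arbitrary weights, every fixed $q$ and every rational $\beta\in(0,1]$, a vote whose tuned gain is at least $\Gamma_q/(1+\beta)$ can be found with $O(\beta^{-1}\log(2W))$ minimum cuts.*

**Proof:** Given in Appendix A. □

## 6. What Simple Votes Lose in Accuracy

We now compare votes having few levels with unrestricted real votes. Reweighting again makes the difference.

**Theorem 5** *For arbitrary weights, $\Gamma_\infty\le(c-1)\Gamma_2$. For all $c\ge q\ge2$, there are weights with $\Gamma_\infty\ge\frac{c-1}{q-1}\Gamma_q>0$.*

**Theorem 6** *If the weights satisfy (1), then $\Gamma_\infty\le O(\log c)\,\Gamma_2$, with an absolute constant. For all $c,q\ge2$, there are plain weights, with one label per example, such that $\Gamma_q>0$ and $\Gamma_\infty\ge\frac{\ln c-5}{4q}\Gamma_q$.*

**Proofs:** Given in Appendix A. □

Thus, for plain weights, moving from three levels to any larger fixed number makes exact optimization hard without changing the order of the worst-case guarantee.

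## 7. Conclusion

The ternary votes of WIDC can be given a confidence at a moderate price. The best vote is computable in polynomial time on any multilabel sample, and its gain is within a logarithmic factor of that of the best real vector. Both properties come from the triangle inequality, which holds because the examples are not reweighted. Exact optimization becomes hard with a fourth level or with one boosting update, and under arbitrary weights the logarithmic factor becomes linear.

# Appendix A

## A Lemma Common to Both Reductions

We reduce from the following $NP$-Complete problem (Garey & Johnson, 1979).

- **Name:** "Partition".
- **Instance:** Positive integers $p_1,\dots,p_n$, with $n\ge2$ and sum $S$.
- **Question:** Is there $x\in\{-1,+1\}^n$ with $p\cdot x=0$?

Take an integer $\rho\ge4$ and put $a_i=S\rho^i$. Create $N=2n$ *nodes*, grouped in twins $i$ and $\bar i=n+i$ for $i\le n$. Put $m_i=2a_i$ and $m_{\bar i}=-2a_i$, so that the entries of $m$ sum to zero. For distinct $i,j\le n$, put

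$$M(i,\bar j)=M(\bar j,i)=8a_ia_j+2p_ip_j,$$

and let $M$ vanish elsewhere. For $X\in\{0,1\}^N$, define

$$\mathrm{cut}(X)=\sum_{i,j\le N}M(i,j)X_i(1-X_j),\qquad E(X)=\mathrm{cut}(X)-(m\cdot X)^2-R,$$

where $R=\sum_{i\ne j}(4a_ia_j+p_ip_j)-\sum_i(4a_i^2+p_i^2)$, the first sum being over ordered pairs. An index $i\le n$ is *split* if $X_i\ne X_{\bar i}$. Write $x_i=2X_i-1$ for $i\le n$.

**Lemma 3** *If every index is split, then $E(X)=(p\cdot x)^2$. Otherwise $E(X)\ge a_h^2/2$, where $h$ is the largest index not split. Hence $\min E=0$ on positive instances, and $\min E\ge1$ on negative ones.*

**Proof:** Put $y_i=1-2X_{\bar i}$, so that $i$ is split iff $x_i=y_i$. We have $\mathrm{cut}(X)=\sum_{i\ne j}(4a_ia_j+p_ip_j)(1+x_iy_j)$ and $m\cdot X=a\cdot(x+y)$. Therefore

$$E(X)=(p\cdot x)(p\cdot y)+\sum_i(4a_i^2+p_i^2)(1-x_iy_i)-\big(a\cdot(x-y)\big)^2.$$

This gives the first claim. In the other case, $|a\cdot(x-y)|\le2\sum_{i\le h}a_i\le8a_h/3$ and $S\le a_h/4$. Thus $E(X)\ge(-\frac1{16}+8-\frac{64}9)a_h^2\ge a_h^2/2$. □

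Let $\Psi=N+|R|+\sum M(i,j)+\sum|m_i|$. In both reductions $\Psi$ has polynomially many bits.

## Proof of Theorem 1

We begin with $q=4$, and take $\rho=4$. Put

$$L=2000N,\quad\Lambda=4(L+N),\quad\Phi=8L+9N,\quad\delta=\Psi^{-C},\quad T=\delta^{-4},$$

where $C$ is a sufficiently large integer constant. In this proof, $O(\cdot)$ hides polynomials in $\Psi$ that do not depend on $C$. The threshold is

$$z=\Phi+\delta^2(R+\tfrac12)/\Lambda,$$

so that $z<\Phi+\frac14<9L$.

**The sample.** The classes are $t$, $b_0$, two sets $K$ and $J$ of $L$ classes each, $U=\{u_1,\dots,u_N\}$ and $B=\{b_1,\dots,b_N\}$. Table 2 lists the examples. In it, $i$ and $j$ range over all nodes, $\lambda_{ii}=100L$, and $\lambda_{ij}=\delta^2M(i,j)/\Lambda$ for $i\ne j$.

| Row | Label set | $\omega$ | Main cost |
|---|---|---|---|
| 1 | $\{t\}$ | $4T$ | $4(L+\sum X_i)/\tau$ |
| 2 | $K$ | $(4-10N/L)/T$ | $(4L-10N)\tau$ |
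| 3 | $K\cup\{t\}$ | $1/L$ | $\sum X_i$ |
| 4 | $U\cup\{t\}$ | $5/(LT)$ | $5\tau\sum(1-X_i)$ |
| 5 | all classes but $b_0$ | $12$ | $12\sum(1-\tilde X_i)$ |
| 6 | all classes outside $B$ | $14/T$ | $14\tau\sum\tilde X_i$ |
| 7 | $\{u_i\}$ | $(1-2\delta m_i)/T^2$ | $(1-2\delta m_i)\tau^2(1-X_i)$ |
| 8 | $\{b_i\}$ | $(1+2\delta m_i)/T^3$ | $(1+2\delta m_i)\tau^3(1-\tilde X_i)$ |
| 9 | $K\cup(U\setminus\{u_i\})\cup\{t,b_j\}$ | $\lambda_{ij}/T^2$ | $\lambda_{ij}\tau^2X_i(1-\tilde X_j)$ |

Table 2: The examples of the reduction.

Call a vote *regular* if it puts $t$ at level 3, all of $K$ at level 2, $b_0$ at level 0, each $u_i$ at level $1+X_i$ and each $b_i$ at level $\tilde X_i$, for some $X,\tilde X\in\{0,1\}^N$.

For a regular vote and $\theta=T\tau$, the main cost of a row is a part of its contribution to $Z$. It comes from crucial pairs of the following respective forms, where $k\in K$:

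$$(t,k)\text{ and }(t,u_i);\quad(k,t);\quad(k,u_i);\quad(u_i,k);\quad(b_i,b_0);\quad(b_0,b_i);\quad(u_i,t);\quad(b_i,t);\quad(b_j,u_i).$$

So $Z$ is at least the sum of the main costs. If moreover $J$ is at level 1, every other contribution of a row carries a lower power of $\theta$ than its main cost. In that case, for $\frac12\le\tau\le2$, $Z$ exceeds the sum of the main costs by $O(1/T)$.

**A good vote is regular.** Suppose that $Z(\theta,v)<z$. Row 1 forces $t$ strictly above every other class. For $k\in K$, let $\tau_k=\theta^{v_t-v_k}/T$. The pairs $(t,k)$ in row 1 and $(k,t)$ in row 2 cost

$$4/\tau_k+(4-10N/L)\tau_k\ \ge\ 8-20N/L. \tag{3}$$

As $Z<9L$, we get $1/(3L)\le\tau_k\le3L$. Hence $\theta^3\ge T/(3L)$, and so $\theta>9L^2$. All of $K$ must therefore lie at one level $\ell$, with a common value $\tau_k=\tau$. Summing the left side of (3) over $K$ now gives $\frac13\le\tau\le3$.

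Suppose that $\ell-v_{b_0}\le1$. Then each $j\in J$ has $v_j\ge\ell$ or $v_j\le v_{b_0}$, and costs at least 1 in row 3 or in row 5. With (3), this gives $Z\ge9L-20N>z$, a contradiction. So $t$, $K$ and $b_0$ are at levels 3, 2 and 0, and $\theta=T\tau$.

A class $u_i$ at level 0 would cost at least $T\tau^3/2$ in row 7. A class $b_i$ at level 2 would cost at least $14T\tau^2$ in row 6. Both are impossible, so $v$ is regular.

**A good vote has $X=\tilde X$.** The case $(X_i,\tilde X_i)=(1,0)$ is excluded, because it costs $100L\tau^2>9L$ in row 9. Put $\sigma=\tau-1$. Apart from the terms containing $\delta$, which total $O(\delta)$, the main costs sum to

$$\Phi+\frac{4L\sigma^2}\tau+\sum_ir_i,\qquad r_i=\begin{cases}4\sigma^2/\tau&\text{if }(X_i,\tilde X_i)=(1,1),\\ (\tau+3)\sigma^2&\text{if }(X_i,\tilde X_i)=(0,0),\\ 1+11\sigma+\sigma^2&\text{if }(X_i,\tilde X_i)=(0,1).\end{cases}$$

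Suppose that the third case occurs. If $\sigma\ge-1/22$, the sum is at least $\Phi+\frac12$. If $\sigma<-1/22$, it is at least $\Phi+L/121-10N>\Phi+1$. Both contradict $Z<\Phi+\frac14$. Hence $X=\tilde X$.

**Reading off $E$.** When $X=\tilde X$, since $\sum m_i=0$, the main costs sum exactly to

$$\Phi+\frac{4L\sigma^2}\tau+\sum_ir_i-2\delta\tau^2\sigma\,(m\cdot X)+\frac{\delta^2\tau^2}\Lambda\mathrm{cut}(X). \tag{4}$$

Here all $r_i\ge0$, so $Z<z$ implies $\sigma^2\le O(\delta|\sigma|+\delta^2)$, that is, $\sigma=O(\delta)$. For such $\sigma$ we have $r_i=4\sigma^2+O(\delta^3)$, and (4) equals

$$\Phi+\Lambda\Big(\sigma-\frac{\delta\,m\cdot X}\Lambda\Big)^2+\frac{\delta^2}\Lambda\big(R+E(X)\big)+O(\delta^3). \tag{5}$$

Thus $Z<z$ implies $E(X)<1$, and the instance is positive by Lemma 3.

Conversely, let $E(X)=0$. Take the regular vote with $\tilde X=X$ and $J$ at level 1, and take $\sigma=\delta\,m\cdot X/\Lambda$. Then $\theta\ge T/2$, and (5) gives $Z\le z-\delta^2/(3\Lambda)$.

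**More than four levels.** Add classes $t_1,\dots,t_{q-4}$ to every label set. For each $i\le q-4$, add an example with label set $\{t_i,\dots,t_{q-4}\}$ and $\omega=9L$.

If $Z<z$, the new classes occupy distinct levels above all the old ones. The old classes then use levels 0 to 3, and the weights between them are unchanged, so the instance is positive.

Conversely, extend the vote above by putting $t_i$ at level $3+i$. In an old example, a new pair $(t_i,k)$ costs at most $1/\theta$ times an old pair $(j,k)$. The new examples cost $O(1/T)$. So $Z$ grows by $O(1/T)$ and stays below $z$. □

## Proof of Theorem 2

We may assume that $\varepsilon$ is rational and at most 1. The classes are the $N$ nodes and two more, $t$ and $b$, so $c=N+2$. Put $r=q-1$, $\xi=\varepsilon/2$ and $\eta=\xi^2/c^2$.

**Producing perturbations by one update.** We first show that rational weights $w$ are $\varepsilon$-updated whenever $w_0$ is plain and

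$$w_0\le w\le(1+\eta)w_0. \tag{6}$$

Write $w(j,k)=(1+\xi^2\lambda_{jk})w_0(j,k)$ with $0\le\lambda_{jk}\le1/c^2$. From each example of weight $\omega$, and for each of its crucial pairs $(j,k)$, detach two copies of weight $\lambda_{jk}\omega/2$. Set $e^{-h(o,j)}=e^{h(o,k)}=1+\xi$ on one copy, and $1-\xi$ on the other. Let $h$ vanish everywhere else, so that $|h|\le\varepsilon$. Averaged over the two copies, the update multiplies the pair $(j,k)$ by $1+\xi^2$ and every other pair by 1. The result is $w$.

**The weights.** Use Lemma 3 with $\rho=\lceil40N^2/\eta\rceil$. For $i\le n$ let $D_i=a_i^2/(4N^2)$, and put

$$R'=R+(N-2)\sum_iD_i+\tfrac12,\qquad H=\frac{A^2-R'/r^2}{N+2r}.$$

Here $A$ is a sufficiently large fixed power of $\Psi$. Let $1/\gamma$ be a sufficiently large fixed power of $A$.

The plain weights $w_0$ come from the following label sets, each accompanied by its complement with the same weight:

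- $\{i,\bar i\}$ with weight $D_i$, for $i\le n$;
- $\{t\}$ with weight $H/(1+\eta/2)$;
- $\{b\}$ with weight $(2r-1)H/(1+\eta/2)$.

Define symmetric weights $s$ by $s=w_0+M$ between nodes, and by

$$s(t,i)=H-Am_i,\qquad s(b,i)=(2r-1)H+Am_i,\qquad s(t,b)=2rH$$

for every node $i$. Let $f(t,b)=A$, $f(i,b)=\max(m_i,0)$ and $f(b,i)=\max(-m_i,0)$, with $f=0$ elsewhere. The instance is

$$w=s+\gamma f,\qquad z=W-\gamma^2/4.$$

Let us check (6). For distinct $i,j\le n$ with maximum $l$,

$$M(i,\bar j)\le10a_l^2/\rho\le\eta D_l\le\eta\,w_0(i,\bar j).$$

On pairs containing $t$ or $b$, the ratio $w/w_0$ is within $\eta/2$ of $1+\eta/2$, because $H$ is of order $A^2/N$. So (6) holds.

**A quadratic form.** Put

$$Q(v)=\sum_{j<k}s(j,k)(v_j-v_k)^2,\qquad\mu(v)=\sum_{j,k}f(j,k)(v_j-v_k).$$

From $2\cosh x\ge2+x^2$ and $e^{-x}\ge1-x$, we obtain

$$Z(e^\alpha,v)\ge W+\alpha^2Q(v)-\gamma\alpha\mu(v). \tag{7}$$

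We now compare $Q$ with $\mu^2$. Both are unchanged when $v$ is replaced by $r-v$, so assume $g=v_t-v_b\ge0$. Put $X_i=v_i-v_b$. Then $\mu=Ag+m\cdot X$, and expanding with $\sum m_i=0$ gives

$$Q-\mu^2=2H\sum_iX_i(rX_i-g)+Q_0(X)-(m\cdot X)^2-R'g^2/r^2, \tag{8}$$

where $Q_0$ is the part of $Q$ between nodes. There are three cases.

1. *$g=r$ and $X\in\{0,1\}^N$.* The first term of (8) vanishes, and $Q_0(X)=\mathrm{cut}(X)+\sum_{i\le n}D_i\nu_i$. Here $\nu_i\ge0$ counts the pairs of nodes on which $X$ differs and which have exactly one end in $\{i,\bar i\}$. If $i$ is split, then $\nu_i=N-2$. So (8) equals $E(X)-\frac12$ when all indices are split. Otherwise, with $h$ as in Lemma 3, it is at least $a_h^2/2-N^2D_h-\frac12>0$.
2. *$g<r$ and $X=0$.* Then (8) is $(g/r)^2$ times its value for $g=r$ and $X=0$, so it is nonnegative.
3. *All other votes.* Each $X_i(rX_i-g)$ is a nonnegative integer, and at least one is positive. The first term of (8) is at least $2H$, which makes (8) positive by the choice of $A$.

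On a negative instance, we thus have $Q\ge\mu^2$ for all $v$. Then (7) gives $Z\ge W+(\alpha\mu)^2-\gamma\alpha\mu\ge z$.

On a positive instance, some vote of case 1 has $\mu^2=Q+\frac12$ and $\mu>0$. Take $\alpha=\gamma\mu/(2Q)$. By Taylor's formula, the two sides of (7) differ by at most $\gamma^3$ times a fixed polynomial in $A$. Hence

$$Z\le z-\frac{\gamma^2}{8Q}+\gamma^3\,\mathrm{poly}(A)<z. \qquad\square$$

## Proof of Lemma 1

If $Z_q^*=W$, every vote is optimal. Otherwise let $v$ be optimal, and put $r=q-1$. The derivative of $Z(\theta,v)$ with respect to $\ln\theta$ is the nondecreasing function $\varphi(\theta)=\sum_ggW_g(v)\theta^g$. Its value $\varphi(1)$ is a negative integer, so

$$\varphi(\theta_{\min})\le-1+rW(\theta_{\min}^r-1)<0.$$

Suppose that $W_g(v)>0$ for some $g>0$. Then $\varphi(\theta_{\max})\ge\theta_{\max}-rW>0$. So $Z(\theta^*,v)=Z_q^*$ for some $\theta^*$ in the interval, and this $\theta^*$ is as required.

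Otherwise $Z_q^*=W_0(v)$, and we take $\theta^*=\theta_{\max}$. A minimizer $v'$ at $\theta^*$ has $Z\le W<\theta^*$, so $W_g(v')=0$ for all $g>0$. Moreover $W_0(v')\le Z(\theta^*,v)\le W_0(v)+\frac12$. By integrality, $\inf_\theta Z(\theta,v')=W_0(v')\le Z_q^*$. □

## Proof of Lemma 2

Let $d(j,k)=w(j,k)+w(k,j)$, which is a pseudometric by (1). Say that two classes *cross* if, for some threshold $a\in\{1,2\}$, one of them satisfies $v_j\ge a>v_j'$ and the other $v_k<a\le v_k'$. Let $D$ be the largest distance between crossing classes, or 0 if there are none.

**Crossing is costly.** Let $\psi(g)$ be the coefficient of $W_g$ in $F_y$. Its second differences are

$$\psi''(-1)=y_2-y_3,\qquad\psi''(0)=y_1-y_2,\qquad\psi''(1)=1-y_1,$$

all nonnegative. In terms of the indicators $\chi_{j,a}=[\![v_j\ge a]\!]$, the quantity $\psi(v_k-v_j)$ is an affine function minus $\sum_{a,b\in\{1,2\}}\psi''(b-a)\chi_{j,a}\chi_{k,b}$.

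Consider $F_y(v)+F_y(v')-F_y(v\vee v')-F_y(v\wedge v')$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. The affine terms cancel. A term $-\chi_{j,a}\chi_{k,b}$ contributes 1 if its two factors change in opposite directions from $v$ to $v'$, and 0 otherwise. The expression is therefore at least $(y_1-y_2)D$. As $v$ minimizes $F_y$,

$$F_y(v')-F_y(v)\ge(y_1-y_2)D\ge(20c^2-2)\kappa D. \tag{9}$$

**The two votes have close coefficients.** For each class $j$ with $v_j\ne v_j'$, draw an arc from level $v_j$ to level $v'_j$. Each level has equal in-degree and out-degree, so the arcs decompose into simple cycles of length two or three. Let $\pi(j)$ be the class following $j$ on its cycle, and let $\pi$ fix the other classes. Then $\pi$ is a permutation and $v'_j=v_{\pi(j)}$.

The two classes of a 2-cycle cross. In a 3-cycle, the class moving between levels 0 and 2 crosses both others. Hence $d(j,\pi(j))\le2D$ for all $j$, and (1) gives $|w(j,k)-w(\pi(j),\pi(k))|\le4D$. Since

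$$W_g(v')-W_g(v)=\sum_{j,k}\big(w(j,k)-w(\pi(j),\pi(k))\big)[\![v'_k-v'_j=g]\!],$$

we obtain

$$\sum_g|W_g(v')-W_g(v)|\le4c^2D. \tag{10}$$

**Conclusion.** The coefficients of $F_y$ and $F_{y'}$ differ by at most $4\kappa$. By (9) and (10),

$$0\ge F_{y'}(v')-F_{y'}(v)\ge(20c^2-2-16c^2)\kappa D.$$

Thus $D=0$, and (10) proves the lemma. □

## Proof of Theorem 3

There are $O(c^2\log(2W))$ values $\theta_i$, each with polynomially many bits. Fix one, and let $s=1/\theta_i$.

Every listed vote minimizes $F_y$ somewhere in $P(s)$, and no two listed votes have the same coefficients $W_g$. By Lemma 2, no two have the same number of classes at each level. The list therefore has at most $(c+1)^2$ members. The cells are rational polytopes in $\mathbb R^3$ with polynomially many constraints, so each step takes polynomial time.

When the loop stops, consider the cell of a listed vote $v$. The concave function $y\mapsto\min_{v'}F_y(v')$, with the minimum over all votes, is at most the affine function $F_y(v)$. The two agree at the vertices of the cell, hence on the whole cell. So the list contains a minimizer for every $y\in P(s)$.

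For $\theta\in[\theta_i,\theta_{i+1}]$, we have

$$0\le s-\frac1\theta\le\frac{\theta_i-1}{60c^2\theta_i^2}=\frac\kappa3,$$

so $(\theta^{-1},\theta^{-2},\theta^{-3})\in P(s)$. By (2), the lists together contain a minimizer of $Z(\theta,\cdot)$ for every $\theta\in[\theta_{\min},\theta_{\max}]$. By Lemma 1, one of these votes is optimal. □

## Proof of Theorem 4

Minimize $Z(\theta,\cdot)$ at $\theta_{\max}$ and at each point $1+(\theta_{\min}-1)(1+\beta)^i$, $i\ge0$, below it. Tune these votes and keep the best.

Assume $\Gamma_q>0$. In the second case of the proof of Lemma 1, the vote found at $\theta_{\max}$ is optimal. In the first case, $Z(\theta^*,v)=Z_q^*$, and some grid point $\theta\le\theta^*$ has $\theta^*-1\le(1+\beta)(\theta-1)$. This implies $\ln\theta^*\le(1+\beta)\ln\theta$. The gain of $v$ is concave in $\ln\theta$ and vanishes at $\theta=1$. At the grid point it is therefore at least $\Gamma_q/(1+\beta)$, and the minimizer found there does no worse. □

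## Proof of Theorem 5

If $ab\ge0$, then $1-e^{-a-b}\le(1-e^{-a})+(1-e^{-b})$. Consequently,

$$\Gamma(y+y')\le\Gamma(y)+\Gamma(y') \tag{11}$$

whenever $y$ and $y'$ are obtained by applying nondecreasing functions to the components of one vector. Up to a constant, any $u$ is a nonnegative combination of the indicators of at most $c-1$ of its upper level sets. So (11) gives $\Gamma(u)\le(c-1)\Gamma_2$.

For the second claim, take $w(j+1,j)=1$ for $j<c$, and $w=0$ elsewhere. Then $\Gamma_\infty=c-1$. For integers $g$ we have $\theta^g\ge1+g(1-1/\theta)$. The exponents $v_j-v_{j+1}$ sum to at least $-(q-1)$, so $\Gamma_q\le q-1$. □

## Proof of Theorem 6

With $d$ as in the proof of Lemma 2, put

$$d_j=\sum_kd(j,k),\qquad n_j=\sum_k\big(w(j,k)-w(k,j)\big).$$

For a set $A$ of classes, let $\mathrm{vol}(A)=\sum_{j\in A}d_j$ and $\partial(A)=\sum_{j\in A,k\notin A}d(j,k)$. Summing $d(k,l)\le d(k,j)+d(j,l)$ over $k,l$ gives $d_j\ge W/c$.

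**Votes of small range.** Let $|A|\le c/2$. Sum $d(j,j')\le d(j,k)+d(j',k)$ over $j,j'\in A$, and average over $k\notin A$. This gives $\sum_{j,j'\in A}d(j,j')\le2\partial(A)$, so $\mathrm{vol}(A)\le3\partial(A)$.

Let $y\in[0,1]^c$ have at most $c/2$ nonzero components. We follow the usual proof of Cheeger's inequality (Sinclair & Jerrum, 1989). Integrating over the level sets of $y^2$ and applying Cauchy–Schwarz,

$$\sum_jd_jy_j^2\le3\sum_{j<k}d(j,k)|y_j^2-y_k^2|\le3\Big(\sum_{j<k}d(j,k)(y_j-y_k)^2\Big)^{1/2}\Big(2\sum_jd_jy_j^2\Big)^{1/2}.$$

Thus $\sum_{j<k}d(j,k)(y_j-y_k)^2\ge\frac1{18}\sum_jd_jy_j^2$. Since $1-e^{-x}\le x-x^2/3$ on $[-1,1]$,

$$\Gamma(y)\le\sum_j\big(n_jy_j-d_jy_j^2/54\big). \tag{12}$$

**Arbitrary votes.** Shift $u$ so that 0 is a median of its components. By (11), $\Gamma(u)\le\Gamma(u^+)+\Gamma(-u^-)$. The second term has the form of the first for the transposed weights, which satisfy (1) and have the same $\Gamma_2$. So it suffices to bound $\Gamma(u^+)$. Write

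$$u^+=\sum_{i=1}^{108}y^{(i)}+(u-108)^+,\qquad y^{(i)}=\min\big(1,(u-i+1)^+\big).$$

The gain of the last piece is at most $\mathrm{vol}(\{j:u_j>108\})$. Every $y^{(i)}$ equals 1 on that set, so this volume is at most $\frac1{108}\sum_{i,j}d_j(y_j^{(i)})^2$. By (11) and (12),

$$\Gamma(u^+)\le\sum_{i,j}\Big(n_jy_j^{(i)}-\frac{d_j(y_j^{(i)})^2}{108}\Big)\le108\cdot27\sum_{j:n_j>0}\frac{n_j^2}{d_j}. \tag{13}$$

**Comparison with binary votes.** Order the classes with $n_j>0$ by decreasing $n_j/d_j$, and let $A_j$ be the prefix ending at $j$. Let $W^+$ and $W^-$ be the total weights of the pairs leaving and entering $A_j$. Then

$$W^+-W^-=\sum_{k\in A_j}n_k\ge\frac{n_j}{d_j}\mathrm{vol}(A_j),\qquad W^++W^-\le\mathrm{vol}(A_j).$$

Tuning the indicator of $A_j$ gives

$$\Gamma_2\ge\big(\sqrt{W^+}-\sqrt{W^-}\big)^2\ge\frac{(W^+-W^-)^2}{2(W^++W^-)}\ge\frac{n_j^2}{2d_j^2}\mathrm{vol}(A_j).$$

The volumes of the prefixes lie between $W/c$ and $2W$. Therefore

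$$\sum_{j:n_j>0}\frac{n_j^2}{d_j}\le2\Gamma_2\sum_{j:n_j>0}\frac{d_j}{\mathrm{vol}(A_j)}\le2\Gamma_2\big(1+\ln(2c)\big).$$

With (13), this proves the upper bound.

**The lower bound.** Let $p_j=1/\sqrt j$. For each class $j$, take one example with label set $\{j\}$ and $\omega=1+\gamma p_j$, where $\gamma>0$ is small. For $u$ with zero mean, the inequalities used for (7) give

$$\Gamma(u)\le c\big(\gamma\,p\cdot u-\|u\|^2\big). \tag{14}$$

Any $l$ components of $p$ sum to at most $2\sqrt l$. If $u$ takes at most $q$ values, Cauchy–Schwarz then gives $p\cdot u\le2\sqrt q\,\|u\|$. Hence $\Gamma_q\le qc\gamma^2$.

Now let $\bar p$ be the mean of $p$, and take $u=\gamma(p-\bar p)/2$. For fixed $c$, (14) is then an equality up to $O(\gamma^3)$. Since $\|p-\bar p\|^2\ge\ln c-4$, we get $\Gamma_\infty\ge(\ln c-5)c\gamma^2/4$ for small $\gamma$. Finally, $p$ is not constant, so $\Gamma_\infty>0$, and $\Gamma_q>0$ by Theorem 5. □
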